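\documentclass[10pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lh}{\widehat{\mathcal L}}
\newcommand{\Q}{\widehat{\mathcal Q}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\supp}{supp}

\title[]{What Deep Softmax Self-Attention Learns:\\ Nonlinear Regression from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine what gradient descent learns in a deep, single-head, attention-only network of fixed width when the target is nonlinear and the data form one trajectory of a stationary ergodic process. For sub-Gaussian covariates with no atom at their mean there are exactly three cases. If the covariates are Gaussian, the network learns the best linear predictor. If they are centrally symmetric but not Gaussian, it learns the best odd predictor. In every other case it learns the Bayes predictor. No choice of weights does better in the infinite-context limit. For bounded data we prove convergence at unit readout gain, without linearizing the network around its initialization. The proof rests on a quantity that is conserved across layers at approximate stationary points. With a query bias and a large readout gain we also prove a finite-sample bound for mixing processes, including uniformly hyperbolic deterministic systems. At polynomial depth and after polynomially many iterations, the excess risk for an $s$-smooth target is $n^{-2s/(2s+d_*)}$ up to logarithms, where $d_*$ is the dimension of the attractor. All layers are trained simultaneously, and no guarantee deteriorates when layers are added.
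\end{abstract}

\maketitle

\section{Introduction}
Self-attention \cite{bahdanau,vaswani} is a nonlinear operation, and it is used in deep stacks whose layers are all trained at once. Statistical guarantees that retain both features are rare. Goel, Soltanolkotabi and Bartlett \cite{gsb} recently obtained one for linear regression on independent Gaussian covariates. They showed that a preconditioned and regularized gradient method trains a residual softmax network of any depth to excess risk $\widetilde O(1/n)$, provided that the residual target is positive definite. Their experiment points well beyond this theorem. On the Lorenz--63 system, a three-layer attention network forecasts with test error $0.04$, while ridge regression has error $7.99$.

This gap raises three questions. First, which nonlinear targets can such a network learn? In the model of \cite{gsb} it can learn none, because attention over Gaussian tokens is linear in the infinite-context limit. Second, does gradient descent find a good nonlinear predictor? Once tokens move nonlinearly, each layer changes the function computed by later layers, and the reduction to matrix factorization is lost. Third, how many samples are needed when they come from one trajectory of a dynamical system? The extension to mixing data is the first open direction listed in \cite{gsb}. We address all three questions.

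\subsection{Main Contributions}
We use the attention layer of \cite{gsb}, with one head, no feedforward block and no normalization beyond centering. Each covariate is padded with zeros, and the prediction is read from the padding. Every value matrix and every key-query matrix is trained by ordinary gradient descent with one common step size, on a regularized squared loss.

Our first result is a classification (Theorem~\ref{thm:tri}). The covariate law acts as the activation function of the network. According to whether this law is Gaussian, symmetric and non-Gaussian, or asymmetric, training recovers the projection of the regression function onto the linear functions, the odd functions, or all of $L^2$. Thus the linear behavior found in \cite{gsb} occurs for Gaussian covariates and for no other sub-Gaussian law without an atom at its mean. We assume no smoothness of the target and no mixing rate.

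The general proof uses a large readout gain, which keeps the network near its linearization. Our second result (Theorem~\ref{thm:unit}) removes this device for bounded data. Here the tokens move by an amount of order one, and so do the attention logits. We show that \emph{every} approximate stationary point in a sublevel set containing the initialization predicts nearly optimally. No small initial loss and no convergence of the iterates is assumed. We know of no earlier proof that gradient descent reaches the Bayes risk in a deep attention network of fixed width outside the kernel regime.

Our third result (Theorem~\ref{thm:rate}) is a finite-sample bound, again at large gain and now with a query bias. The excess risk decays geometrically in the iteration count to a statistical floor. For polynomial targets the floor is $\widetilde O(1/n)$. For $s$-smooth targets it is $\widetilde O(n^{-2s/(2s+d_*)})$, which is the minimax order in the intrinsic dimension $d_*$.

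The last two results are complementary. Theorem~\ref{thm:unit} gives no rate and needs a penalty on the final tokens. Theorem~\ref{thm:rate} is a kernel-regime result, and the exponents of its polynomial depth and running time depend on the dimensions.

\section{Related Work}

\noindent\textbf{Softmax self-attention training dynamics.}
The closest work is \cite{gsb}. Wu et al.~\cite{wu} prove convergence of the training loss for wide transformers, and Arda et al.~\cite{arda} analyze shallow multi-head transformers near initialization. Gao et al.~\cite{gao} obtain global convergence in a limit of large width and depth, under assumptions on the limiting dynamics. Barboni et al.~\cite{barboni26} prove convergence for infinitely deep and wide transformers when the initial loss is small, extending results for residual networks \cite{barboni22}. Ching et al.~\cite{ching} obtain minimax rates for in-context nonparametric regression by empirical risk minimization over many prompts. Our results concern the test error of the gradient iterates, trained on one dependent sample.

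\smallskip\noindent\textbf{Attention and cumulant generating functions.}
Castin et al.~\cite{castin} observed that attention is affine on Gaussian measures, and Boursier and Boyer \cite{boursier} used this to study training. Gabet et al.~\cite{gabet} consider Gaussian mixtures. Barboni et al.~\cite{barboni26} relate injectivity of the tangent kernel on finitely many prompts to linear independence of cumulant generating functions, and use a query bias to break symmetry. We identify the entire closed span of the features for one token law, without a bias.

\smallskip\noindent\textbf{Depth and optimal control.}
Chizat \cite{chizat25} showed that independent initialization across layers makes depth act like width. We use this averaging effect. Constancy of the Hamiltonian along extremals is classical \cite{pontryagin}, and Owhadi \cite{owhadi} developed its consequences for minimizers of regularized residual networks. We need a version for approximate stationary points, with random layers, that is uniform in the number of tokens. Our last step resembles the argument of B{\l}asiok et al.~\cite{blasiok} that optimality under post-processing implies calibration.

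\smallskip\noindent\textbf{Nonparametric regression.}
Consistency of gradient descent is known for wide feedforward networks \cite{ji,drews}. Our large-gain analysis uses the lazy scaling of \cite{cob}. The proof of the rate combines a Fourier representation in the spirit of \cite{barron} with blocking \cite{yu}. Its adaptation to box-counting dimension parallels that of Gaussian kernel methods \cite{hamm}. Zero padding is borrowed from augmented neural ODEs \cite{dupont}.

\section{Model}\label{sec:model}

\subsection{Data model}
We observe the first $n$ terms of a stationary ergodic sequence $Z_i=(x_i,y_i)\in\R^d\times\R^p$ with $\E\|y_i\|^2<\infty$. In forecasting, $x_i$ is a window of past states and $y_i$ is the next state. Let $\mu$ be the law of $x_i$, $m$ its mean, and $\mu_n$ the empirical law of $x_1,\dots,x_n$. We assume that $\mu$ is sub-Gaussian, that is, $\int e^{c\|x\|^2}d\mu<\infty$ for some $c>0$.

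Write $f_\star(x)=\E[y\mid x]$ and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu;\R^p)$. The risk $\frac12\E\|f(x)-y\|^2$ of a predictor $f$ on a fresh pair exceeds the Bayes risk by $\frac12\|f-f_\star\|_\mu^2$. Matrix norms are Frobenius norms, and $W_1$ is the Wasserstein distance.

\subsection{Residual self-attention}
Tokens have dimension $D=d+p$. For a token law $\nu$ with mean $\bar\xi$, define
\begin{equation}\label{eq:phi}
\phi(\xi,\nu,V)=\frac{\int e^{q^\top V(\xi'-\bar\xi)}(\xi'-\bar\xi)\,\nu(d\xi')}{\int e^{q^\top V(\xi'-\bar\xi)}\,\nu(d\xi')},\qquad q=\xi-\bar\xi .
\end{equation}
A layer \emph{with query bias} uses $q=(\xi-\bar\xi,1)$ instead, so that $V$ has one more row. The network has parameters $\theta=\{U_\ell,V_\ell\}_{\ell=1}^L$ and computes
\begin{equation}\label{eq:net}
\xi^{(0)}(x)=(x,0),\qquad
\xi^{(\ell)}(x)=\xi^{(\ell-1)}(x)+U_\ell\,\phi\big(\xi^{(\ell-1)}(x),\nu_{\ell-1},V_\ell\big),
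\end{equation}
where $\nu_\ell$ is the image of $\mu_n$ under $\xi^{(\ell)}$. On the training tokens, and without query bias, these are exactly the layers of \cite{gsb}. A test point attends to the training tokens and does not alter them. With the fixed readout $W=[0\;\,I_p]$ and a fixed gain $\alpha\ge1$, the predictor is
\[
f_\theta(x)=\alpha W\xi^{(L)}(x).
\]
We write $\Lh(f)=\frac1{2n}\sum_i\|f(x_i)-y_i\|^2$ and $\Lh(\theta)=\Lh(f_\theta)$.

\section{The Covariate Law as an Activation Function}\label{sec:pop}

\subsection{The infinite-context network}
Let $\Lambda_\nu(a)=\log\int e^{a\cdot(\xi'-\bar\xi)}\nu(d\xi')$ be the centered cumulant generating function of $\nu$. Then \eqref{eq:phi} reads
\[
\phi(\xi,\nu,V)=\nabla\Lambda_\nu(V^\top q).
\]
An attention layer is therefore a residual perceptron whose activation $\nabla\Lambda_\nu$ is supplied by the data. The \emph{infinite-context network} is \eqref{eq:net} with $\mu$ in place of $\mu_n$. It is well defined: by Lemma~\ref{lem:growth} and induction, its tokens grow at most linearly in $x$ and remain sub-Gaussian.

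\subsection{Three classes of predictors}\label{sec:classes}
Call $\mu$ symmetric if $x-m$ and $m-x$ have the same law. Define the closed subspace
\[
\cH(\mu)=\begin{cases}
\text{linear functions of }x-m,&\mu\text{ Gaussian},\\
\text{odd functions of }x-m\text{ in }L^2(\mu;\R^p),&\mu\text{ symmetric and not Gaussian},\\
L^2(\mu;\R^p),&\mu\text{ not symmetric},
\end{cases}
\]
and let $f_\mu$ be the orthogonal projection of $f_\star$ onto $\cH(\mu)$.

Without query bias, every infinite-context predictor lies in $\cH(\mu)$. Indeed, suppose that $\mu$ is symmetric and that $\xi^{(\ell-1)}(x)-(m,0)$ is odd in $x-m$. Then $\nu_{\ell-1}$ is symmetric about $(m,0)$, so $\nabla\Lambda_{\nu_{\ell-1}}$ is odd and the property passes to layer $\ell$. For Gaussian $\mu$ the same induction works with linear maps, because the cumulant generating functions are quadratic. We show next that these are the only obstructions.

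\section{Gradient Descent and Its Guarantees}\label{sec:main}
The initialization $\bar\theta$ has $U_\ell=0$ and $V_\ell=\bar V_\ell$, where the $\bar V_\ell$ are drawn from a law $\Pi$, independently of each other and of the data. We run
\begin{equation}\label{eq:gd}
\theta_0=\bar\theta,\qquad \theta_{t+1}=\theta_t-\frac\eta L\nabla\Q(\theta_t)
\end{equation}
on the objective
\begin{equation}\label{eq:obj}
\Q(\theta)=\Lh(\theta)+\frac{\lambda L}2\|\theta-\bar\theta\|^2+\frac\beta n\sum_{i=1}^n\varpi\big(\xi^{(L)}(x_i),x_i\big),
\end{equation}
where $\varpi((u,h),x)=\|u-x\|^2+(\|h\|^2-16)_+^3$. The second term is weight decay toward the initialization. The third asks the final token to retain its covariate and to stay bounded. It is used only in Theorem~\ref{thm:unit}. We measure stationarity by $\gamma(\theta)=\|\nabla\Q(\theta)\|/\sqrt L$.

In the first two theorems there is no query bias, $\mu(\{m\})=0$, and $\Pi$ is uniform on $\{\|V\|\le R\}$.

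\begin{theorem}[Trichotomy]\label{thm:tri}
\emph{(a)} For every depth and all weights, the infinite-context predictor belongs to $\cH(\mu)$.

\emph{(b)} For all $\epsilon,\delta>0$ there are $R$, $\lambda_0$ and $L_0$ with the following property. Take $\alpha=n$, $\beta=0$, $\lambda=\lambda_0n^2$ and $\eta=n^{-3}$. For each $L\ge L_0$, with probability at least $1-\delta$,
\[
\limsup_{n\to\infty}\ \limsup_{t\to\infty}\ \|f_{\theta_t}-f_\mu\|_\mu^2\le\epsilon .
\]
\end{theorem}
\begin{proof}[Proof overview]
Rank-one key-query matrices produce all dilations of the derivative of a one-dimensional cumulant generating function. A Mellin transform shows that the odd part of this derivative generates all odd functions unless it is linear, and that its even part generates all even functions unless it vanishes. By Cram\'er's theorem the first exception is exactly the Gaussian case. The second is the symmetric case. At large gain, training reduces to ridge regression on these features.
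\end{proof}

\begin{theorem}[Global convergence at unit gain]\label{thm:unit}
Let $\|x_i\|,\|y_i\|\le1$ and $\alpha=1$, and fix any $R,\epsilon,\delta>0$. There are positive constants $\lambda,\beta,\gamma_0,\eta,L_0$ and an almost surely finite $n_0$, none depending on $L$ or $n$, such that the following holds. For each $L\ge L_0$, with probability at least $1-\delta$ over the initialization, and for all $n\ge n_0$,
\begin{equation}\label{eq:landscape}
\Q(\theta)\le1\quad\text{and}\quad\gamma(\theta)\le\gamma_0\qquad\Longrightarrow\qquad\|f_\theta-f_\mu\|_\mu^2\le\epsilon .
\end{equation}
All but at most $2/(\eta\gamma_0^2)$ of the iterates \eqref{eq:gd} satisfy both conditions on the left. In particular, if $\mu$ is not symmetric, these iterates are within $\epsilon/2$ of the Bayes risk.
\end{theorem}
\begin{proof}[Proof overview]
At a stationary point, weight decay makes the loss gradient small on average over the layers. This alone is not enough, since backpropagation might have shrunk a large residual. We show that the mean squared gradient of a fresh random layer is nearly the same at every depth. Its increments are Lie brackets of the layers' vector fields, and they cancel by antisymmetry. Hence this gradient is small at the output, where it measures the correlation of the residual with functions of the final token. Since the final token retains the covariate, one such function is $f_\theta-f_\mu$.
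\end{proof}

Each individual matrix moves by $O(L^{-1/2})$ in Theorem~\ref{thm:unit}, but the composition of the layers is not linearized. The padding coordinates travel from $0$ to approximately $f_\mu(x)$ and enter all later queries, keys and values. Since \eqref{eq:landscape} concerns the objective itself, it applies equally to any preconditioned or momentum method that finds an approximate stationary point with $\Q\le1$.

For rates we make two further assumptions, with constants $C_0,c>0$ and $d_*\in[0,d]$.
\begin{itemize}
\item[(M)] For all integers $\tau,k\ge1$, the vector $(Z_\tau,Z_{2\tau},\dots,Z_{k\tau})$ can be coupled with independent copies $Z'_1,\dots,Z'_k$ of $Z_1$ so that $\E\max_j\|Z_{j\tau}-Z'_j\|\le C_0ke^{-c\tau}$.
\item[(D)] For every $r\le1$, the support of $\mu$ is covered by $C_0r^{-d_*}$ balls of radius $r$.
\end{itemize}
For bounded data, (D) always holds with $d_*=d$, and (M) holds under geometric absolute regularity \cite{yu}. Condition (M) also allows deterministic chaos. Consider H\"older observables of a mixing Axiom A diffeomorphism under a Gibbs measure. Up to an error exponentially small in $\tau$, they are functions of a window of $\tau/2$ symbols in a Markov partition, and the symbol process is geometrically absolutely regular \cite{bowen}.

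Let $\bar f$ denote $f$ followed by projection onto the unit ball.

\begin{theorem}[Finite-sample convergence on one trajectory]\label{thm:rate}
Let $\|x_i\|,\|y_i\|\le1$, assume \emph{(M)} and \emph{(D)}, and suppose that $\mu$ is not a point mass. Use query biases and $\beta=0$, and fix $c_0\ge1$. There is a constant $C$, depending only on $c_0$ and the law of the process, such that for each $n\ge C$ and each bandwidth $\omega\in[1,n^{c_0}]$ one can choose $b,\alpha,\lambda,1/\eta\in[1,n^C]$ with the following property.

Let $\Pi$ have independent entries, uniform on $[-b,b]$ in the bias row and on $[-\omega\log^2n,\omega\log^2n]$ elsewhere. Fix a comparator $g_\circ(x)=\operatorname{Re}\int e^{iw\cdot x}\varsigma(dw)$, where $\varsigma$ is a $\mathbb C^p$-valued measure on $[-\omega,\omega]^d$ of total variation at most $n^{c_0}$, and $\|g_\circ\|\le2$ on $\supp\mu$. For each $L\ge n^C$, with probability at least $1-1/n$, simultaneously for all $t\ge0$,
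\begin{equation}\label{eq:rate}
\|\bar f_{\theta_t}-f_\star\|_\mu^2\le C\Big(e^{-t/n^C}+\|g_\circ-f_\star\|_\mu^2+\frac{\omega^{d_*}(\log n)^{3d+2}}n\Big).
\end{equation}
In particular, for suitable $c_0$ and $\omega$, the last two terms total $\widetilde O(n^{-2s/(2s+d_*)})$ if $f_\star$ is the restriction of a H\"older function of order $s>0$ on $\R^d$, and $\widetilde O(1/n)$ if $f_\star$ is a polynomial.
\end{theorem}
\begin{proof}[Proof overview]
Although the activation is random, its derivative is nonnegative and has controlled tails. This suffices to synthesize plane waves with polynomial coefficients. Conversely, every attention feature is holomorphic in a tube of width about $1/\omega$. The entropy of the reachable predictors is therefore about $\omega^{d_*}$, and depends only logarithmically on the coefficients.
\end{proof}

For integer $d_*\ge1$, the exponent $2s/(2s+d_*)$ is optimal already for independent samples from a $d_*$-dimensional cube \cite{stone}.

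\section{Conclusion}
A stack of attention layers does not need a feedforward block to learn nonlinear functions. Non-Gaussian covariates provide the nonlinearity, and depth provides the capacity. This gives a mechanism for the advantage over ridge regression observed in \cite{gsb}, since a nondegenerate law on a bounded attractor is never Gaussian. We do not analyze their optimizer. The classification also predicts a failure: on centered symmetric covariates, the bias-free infinite-context network misses the even part of the target at every depth.

Two problems remain open. The first is to prove polynomial rates at unit gain. The second is to remove the padding and the penalty on the final tokens from Theorem~\ref{thm:unit}.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\bigskip\noindent
Appendices~\ref{app:tri}, \ref{app:unit} and~\ref{app:rate} prove Theorems~\ref{thm:tri}, \ref{thm:unit} and~\ref{thm:rate}. Appendix~\ref{app:lemmas} contains the supporting lemmas. Throughout, $\cB(a)=\{\theta:\sqrt L\|\theta-\bar\theta\|\le a\}$. We write $\Xi_\ell=(\xi^{(\ell)}(x_i))_{i\le n}$ for the array of training tokens, and $\phi(\Xi,V)$ for the array of attention outputs when the token law is the empirical law of $\Xi$. Arrays carry the pairing $\langle P,\Xi\rangle=\frac1n\sum_ip_i\cdot\xi_i$ and the dual norms $\|\Xi\|_\infty=\max_i\|\xi_i\|$ and $\|P\|_1=\frac1n\sum_i\|p_i\|$.

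\section{Proof of the trichotomy}\label{app:tri}

\subsection{Training at large gain}
Let $\phi_n(x,V)=\phi((x,0),\nu_0,V)$ be the attention feature at the input, and let $\phi_\mu$ be its infinite-context analogue. Define
\[
\cF_K=\Big\{\frac1L\sum_\ell C_\ell\,\phi_n(\cdot,\bar V_\ell)\ :\ C_\ell\in\R^{p\times D},\ \frac1L\sum_\ell\|C_\ell\|^2\le K^2\Big\}.
\]

\begin{proposition}\label{prop:lazy}
Let $r,B,K\ge1$ and $\beta=0$. Suppose $\|x_i\|\le r$, $\|\bar V_\ell\|\le R$ and $\Lh(\bar\theta)\le B$. Take $M=M(r,R,1)$ from Lemma~\ref{lem:deriv} and put $\Gamma=16e^4M^2$. Let
\[
\alpha\ge2KM,\qquad\lambda=2B\alpha^2/K^2,\qquad\eta\le(8B\alpha^2\Gamma^2)^{-1},\qquad\zeta=3\Gamma K^2/\alpha .
\]
For every $t$ there is $g_t\in\cF_K$ with $\|f_{\theta_t}(x)-g_t(x)\|\le\zeta$ whenever $\|x\|\le r$. Moreover, for all $K'\le K$ and $g\in\cF_{K'}$,
\begin{equation}\label{eq:lazy}
\Lh(\theta_t)\le\big(\Lh(g)^{1/2}+\zeta\big)^2+BK'^2/K^2+Be^{-\eta\lambda t}.
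\end{equation}
\end{proposition}
\begin{proof}
Put $A=\sqrt{2B/\lambda}=K/\alpha$, so that $2A\le1/M$. By Lemma~\ref{lem:deriv}, the first two derivatives of $\theta\mapsto f_\theta(x)$ on $\cB(2A)$ are bounded by $\alpha\Gamma\sqrt L$ and $\alpha\Gamma L$. The Hessian of $\Q$ there is at most
\[
L\big[\alpha^2\Gamma^2+\alpha\Gamma(\sqrt{2B}+2\Gamma K)+\lambda\big]\le L/\eta .
\]
Thus Lemma~\ref{lem:descent} applies and $\theta_t\in\cB(A)$. Since all $U_\ell$ vanish at $\bar\theta$, the linearization of $f_\theta$ at $\bar\theta$ is $\alpha\sum_\ell WU_\ell\phi_n(\cdot,\bar V_\ell)$. For $\theta\in\cB(A)$ it lies in $\cF_K$ and differs from $f_\theta$ by at most $\alpha\Gamma A^2/2$. This gives $g_t$.

Let $g$ have coefficients $C_\ell$, and let $\theta^*\in\cB(A)$ have $U_\ell=W^\top C_\ell/(\alpha L)$ and $V_\ell=\bar V_\ell$. For $\theta\in\cB(A)$, the function $f_\theta+Df_\theta[\theta^*-\theta]$ is within $\frac52\alpha\Gamma A^2\le\zeta$ of $g$ on the sample. The penalty at $\theta^*$ is at most $BK'^2/K^2$. Write $Q^*$ for the sum of the first two terms on the right of \eqref{eq:lazy}. Convexity of the loss in the predictions gives
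\[
Q^*\ge\Q(\theta)+\langle\nabla\Q(\theta),\theta^*-\theta\rangle+\frac{\lambda L}2\|\theta^*-\theta\|^2\ge\Q(\theta)-\frac{\gamma(\theta)^2}{2\lambda}.
\]
With Lemma~\ref{lem:descent} we obtain $\Q(\theta_{t+1})-Q^*\le(1-\eta\lambda)(\Q(\theta_t)-Q^*)$. Since $\eta\lambda\le1$, iteration proves \eqref{eq:lazy}.
\end{proof}

\subsection{Density and passage to the limit}
\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Part (a) was proved in Section~\ref{sec:classes}. We prove (b).

\paragraph{The features span $\cH(\mu)$.}
The functions $C\phi_\mu(\cdot,V)$ belong to $\cH(\mu)$. To show that their span is dense, it suffices to treat one output coordinate. Choose a unit vector $e\in\R^d$ such that $X=e\cdot(x-m)$ is nonconstant, is non-Gaussian if $\mu$ is, and is asymmetric if $\mu$ is. This is possible because one-dimensional marginals determine a law. Let $\psi$ be the cumulant generating function of $X$. For $V=(a,0)(e,0)^\top$ we have
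\[
(e,0)\cdot\phi_\mu(x,V)=\psi'(a\cdot(x-m)).
\]
Suppose $f\in\cH(\mu)$ is orthogonal to all these functions. Apply Lemma~\ref{lem:mellin} to the image of $f\,d\mu$ under $x\mapsto x-m$. In the Gaussian case $f$ is linear and orthogonal to all linear functions. In the symmetric non-Gaussian case the signed measure is both odd and even. In the asymmetric case it is supported at $0$, whereas $\mu(\{m\})=0$. In each case $f=0$.

\paragraph{A comparator whose norm is independent of depth.}
Choose a finite sum $\sum_jC^j\phi_\mu(\cdot,V^j)$ within $\sqrt\epsilon/4$ of $f_\mu$, with distinct $V^j$, and take $R>\max_j\|V^j\|$. By Lemma~\ref{lem:growth} and dominated convergence, $V\mapsto\phi_\mu(\cdot,V)$ is continuous into $L^2(\mu)$. Hence the $V^j$ have disjoint neighborhoods $N_j$ within which they can be moved at a total cost of at most $\sqrt\epsilon/4$.

For $L\ge L_0$, with probability at least $1-\delta$, each $N_j$ contains at least $L\Pi(N_j)/2$ of the $\bar V_\ell$. Spread $C^j$ evenly over those layers. Writing $g^{\mathbf C}=\frac1L\sum_\ell C_\ell\phi_\mu(\cdot,\bar V_\ell)$, we obtain coefficients $\mathbf C^\circ$ with
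\[
\|g^{\mathbf C^\circ}-f_\mu\|_\mu^2\le\epsilon/4,\qquad \max_\ell\|C^\circ_\ell\|\le K':=\max_j2\|C^j\|/\Pi(N_j).
\]
Set $B=1+\E\|y\|^2$, choose $K\ge\max\{1,K'\}$ with $2BK'^2/K^2\le\epsilon/2$, and put $\lambda_0=2B/K^2$.

\paragraph{The limit $n\to\infty$.}
Fix $L$ and such an initialization. The following statements hold almost surely. For large $n$ we have $\Lh(\bar\theta)\le B$ by the ergodic theorem, and $\max_{i\le n}\|x_i\|\le r:=\log n$ by Borel--Cantelli. Then $\Gamma$ is polylogarithmic in $n$, so Proposition~\ref{prop:lazy} applies with $\zeta\to0$. Attention outputs are averages of centered training tokens, so $f_{\theta_t}$ and $g_t$ are $O(Kr)$ on all of $\R^d$. As $r^2\mu(\|x\|>r)\to0$, we get $\sup_t\|f_{\theta_t}-g_t\|_\mu\to0$.

By ergodicity, $\mu_n\to\mu$ weakly and $\int e^{c\|x\|^2}d\mu_n$ stays bounded. Thus $\Lambda_{\mu_n}\to\Lambda_\mu$ pointwise, and by convexity the gradients converge locally uniformly. Lemma~\ref{lem:growth} gives a common linear growth bound. Therefore $\phi_n(\cdot,\bar V_\ell)-\phi_\mu(\cdot,\bar V_\ell)$ tends to zero in the norms of both $L^2(\mu)$ and $L^2(\mu_n)$. It follows that, uniformly over the compact coefficient ball, the element of $\cF_K$ with coefficients $\mathbf C$ converges to $g^{\mathbf C}$ in $L^2(\mu)$, and its empirical loss converges to the risk of $g^{\mathbf C}$.

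Since $g^{\mathbf C}\in\cH(\mu)$, this risk is the risk of $f_\mu$ plus $\frac12\|g^{\mathbf C}-f_\mu\|_\mu^2$. Applying \eqref{eq:lazy} with the coefficients $\mathbf C^\circ$ bounds the double limit superior by $\epsilon/4+2BK'^2/K^2\le\epsilon$.
\end{proof}

\section{Proof of global convergence at unit gain}\label{app:unit}
In this appendix $\|x_i\|,\|y_i\|\le1$ and $\alpha=1$. The set $\{\Q\le1\}$ lies in $\cB(A)$ with $A=\sqrt{2/\lambda}$, and we assume $L\ge4A^2$.

\subsection{A conservation law across layers}
The first and third terms of \eqref{eq:obj} form a function $\Psi(\Xi_L)$. Let $P_\ell=(p_{\ell,i})_i$ be its gradient with respect to $\Xi_\ell$, in the pairing $\langle\cdot,\cdot\rangle$ and through the later layers. Write $X_{U,V}(\Xi)=U\phi(\Xi,V)$ and $X_\ell=X_{U_\ell,V_\ell}$. The forward and backward passes are
\begin{equation}\label{eq:adjoint}
\Xi_\ell=\Xi_{\ell-1}+X_\ell(\Xi_{\ell-1}),\qquad P_{\ell-1}=P_\ell+DX_\ell(\Xi_{\ell-1})^*P_\ell .
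\end{equation}
Define
\[
G_\ell(V)=\frac1n\sum_ip_{\ell,i}\,\phi(\Xi_\ell,V)_i^\top,\qquad \cE_\ell=\int\|G_\ell(V)\|^2\,\Pi(dV).
\]
Thus $\langle U,G_\ell(V)\rangle=\langle P_\ell,X_{U,V}(\Xi_\ell)\rangle$. In words, $G_\ell(V)$ is the value gradient of a fresh layer $(0,V)$ inserted after layer $\ell$.

\begin{proposition}[Conservation]\label{prop:cons}
Fix $\lambda,\beta,R,\delta$. There are $L_0,\gamma_0>0$ such that for each $L\ge L_0$ the following holds with probability at least $1-\delta$ over the initialization. For every $n$, every sample with $\|x_i\|,\|y_i\|\le1$, and every $\theta$ with $\Q(\theta)\le1$ and $\gamma(\theta)\le\gamma_0$, we have $\cE_L\le3\lambda$.
\end{proposition}
\begin{proof}
Constants in $O(\cdot)$ depend only on $\lambda,\beta,R,D$. By Lemma~\ref{lem:deriv}, the tokens, the map $\phi$ and its first two derivatives are $O(1)$, and $\sum_\ell\|U_\ell\|\le A$. Hence $\|P_L\|_1=O(1)$, and \eqref{eq:adjoint} gives $\|P_\ell\|_1=O(1)$ for all $\ell$.

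\paragraph{Blocks.}
Partition the layers into consecutive blocks whose lengths lie between $\lceil\sqrt L\rceil$ and $2\lceil\sqrt L\rceil$. Let $\vartheta$ be the largest $W_1$ distance between $\Pi$ and the empirical law of the $\bar V_\ell$ in a block. Then $\vartheta\to0$ in probability as $L\to\infty$. To see this, partition the support of $\Pi$ into finitely many small cells, apply Hoeffding's inequality to each cell frequency, and take a union bound over the cells and the at most $\sqrt L$ blocks.

Fix a block $I=\{j+1,\dots,k\}$ and put $u_I=\sum_{\ell\in I}\|U_\ell\|$ and $\rho=L^{-1/4}$. Cauchy--Schwarz gives $u_I=O(\rho)$. By \eqref{eq:adjoint}, throughout the block,
\begin{equation}\label{eq:freeze}
\|\Xi_\ell-\Xi_j\|_\infty+\|P_\ell-P_j\|_1+\|V_\ell-\bar V_\ell\|=O(\rho).
\end{equation}
Let $S_\ell=\nabla_{U_\ell}\Psi=\frac1n\sum_ip_{\ell,i}\phi(\Xi_{\ell-1},V_\ell)_i^\top$. The function $G_j$ is bounded and Lipschitz in $V$, so
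\begin{equation}\label{eq:avg}
S_\ell=G_j(\bar V_\ell)+O(\rho),\qquad\frac1{|I|}\sum_{\ell\in I}\|S_\ell\|^2=\cE_j+O(\rho+\vartheta).
\end{equation}

\paragraph{The change of $\cE$ over a block.}
Write $[X,X']=DX'[X]-DX[X']$ for the Lie bracket. For $X'=X_{U',V'}$ with $\|V'\|\le R$, equation \eqref{eq:adjoint} gives the identity
\[
\langle U',G_\ell(V')-G_{\ell-1}(V')\rangle
=\big\langle P_\ell,\;X'(\Xi_\ell)-X'(\Xi_{\ell-1})-DX_\ell(\Xi_{\ell-1})[X'(\Xi_{\ell-1})]\big\rangle .
\]
Express the first difference as the integral of $DX'$ along the segment with direction $X_\ell(\Xi_{\ell-1})$, and use \eqref{eq:freeze} in each factor. The right side becomes
\begin{equation}\label{eq:bracket}
\big\langle P_j,[X_{U_\ell,\bar V_\ell},X'](\Xi_j)\big\rangle+O\big(\rho\|U_\ell\|\|U'\|\big).
\end{equation}
In particular $\|G_k(V')-G_j(V')\|=O(u_I)$. Define the matrix $\Omega(V)$ by
\[
\langle U,\Omega(V)\rangle=\int\big\langle P_j,[X_{U,V},X_{G_j(V'),V'}](\Xi_j)\big\rangle\,\Pi(dV').
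\]
It is bounded and Lipschitz in $V$. Expand $\cE_k-\cE_j=\int(2\langle G_j,G_k-G_j\rangle+\|G_k-G_j\|^2)\,d\Pi$ and apply \eqref{eq:bracket} with $U'=G_j(V')$. This yields
\begin{equation}\label{eq:dE}
\cE_k-\cE_j=2\sum_{\ell\in I}\langle U_\ell,\Omega(\bar V_\ell)\rangle+O(\rho u_I).
\end{equation}

\paragraph{Cancellation.}
The bracket is antisymmetric, so exchanging $V$ and $V'$ shows that
\begin{equation}\label{eq:cancel}
\int\langle G_j(V),\Omega(V)\rangle\,\Pi(dV)=\iint\big\langle P_j,[X_{G_j(V),V},X_{G_j(V'),V'}](\Xi_j)\big\rangle\,\Pi(dV)\Pi(dV')=0 .
\end{equation}
By \eqref{eq:obj}, $U_\ell=(\nabla_{U_\ell}\Q-S_\ell)/(\lambda L)$. Substitute this in \eqref{eq:dE}. By \eqref{eq:avg} and \eqref{eq:cancel}, the block average of $\langle S_\ell,\Omega(\bar V_\ell)\rangle$ is $O(\rho+\vartheta)$. Therefore
\[
|\cE_k-\cE_j|=O\Big(\rho u_I+\frac1L\sum_{\ell\in I}\|\nabla_{U_\ell}\Q\|+\frac{|I|}L(\rho+\vartheta)\Big).
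\]
The sum of these bounds over all blocks is $O(\rho+\vartheta+\gamma(\theta))$. So $\cE_j=\cE_L+O(\rho+\vartheta+\gamma(\theta))$ at the start of every block. Averaging \eqref{eq:avg} over the blocks now gives
\[
\cE_L=\frac1L\sum_\ell\|S_\ell\|^2+O(\rho+\vartheta+\gamma(\theta))\le\big(\gamma(\theta)+\sqrt{2\lambda}\big)^2+O(\rho+\vartheta+\gamma(\theta)).
\]
The inequality uses $S_\ell=\nabla_{U_\ell}\Q-\lambda LU_\ell$ and $\lambda A=\sqrt{2\lambda}$. Take $L_0$ large and $\gamma_0$ small.
\end{proof}

\subsection{From stationarity to prediction}
\begin{proof}[Proof of Theorem~\ref{thm:unit}]
We may assume $\epsilon\le1/2$, and it suffices to prove \eqref{eq:landscape} with $C\epsilon$ in place of $\epsilon$, where $C$ is absolute. A bounded law with no atom at its mean is not Gaussian. Thus $f_\mu(x)=\frac12(f_\star(x)-f_\star(2m-x))$ in the symmetric case, and $f_\mu=f_\star$ otherwise. In both cases $f_\mu$ takes values in the unit ball.

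\paragraph{A test function.}
Choose a uniformly continuous $F$ from $\R^d$ to the unit ball of $\R^p$, odd in the symmetric case, with $\|F(\cdot-m)-f_\mu\|_\mu\le\epsilon$. Choose $r_0\in(0,1)$ with $\mu(\|x-m\|\le2r_0)\le\epsilon^2$, and let $\chi(z)=\min\{1,\|z\|/r_0\}$. For $z=(z_u,z_h)\in\R^d\times\R^p$ and a vector $\bar h$ with $\|\bar h\|\le3$, set
\[
v(z)=\begin{cases}z_h-F(z_u),&\mu\text{ symmetric},\\ \chi(z)\big(z_h+\bar h-F(z_u)\big),&\text{otherwise.}\end{cases}
\]

\paragraph{Representation by attention features.}
We claim that there are $N,\epsilon_1>0$, depending only on $\epsilon$, $R$ and the data law, with the following property. Let $\nu$ be a law on $\{\|\xi\|\le5\}$ with mean $\bar\xi=(\bar u,\bar h)$, where $\|\bar h\|\le3$. Suppose that its $\R^d$-marginal is within $2\epsilon_1$ of $\mu$ in $W_1$. Then some matrix-valued function $H$ satisfies
\begin{equation}\label{eq:repr}
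\int\|H\|^2d\Pi\le N^2,\qquad\sup_{\|\xi\|\le5}\Big\|\int H(V)\phi(\xi,\nu,V)\,\Pi(dV)-v(\xi-\bar\xi)\Big\|\le\epsilon .
\end{equation}

Choose $e$ and $\psi$ as in Appendix~\ref{app:tri}. Suppose a signed measure on $\{\|z\|\le10\}$ annihilates $\psi'(a\cdot z)$ for all $a\in\R^D$ with $\|a\|<R$. By analyticity it does so for all $a$. By Lemma~\ref{lem:mellin} it is even, and in the asymmetric case it is supported at $0$. The Hahn--Banach theorem now shows that $v$ is uniformly within $\epsilon/2$ of a finite sum $\sum_jc_j\psi'(a_j\cdot z)$ with $\|a_j\|<R$. Since $v$ is affine in $\bar h$, we can use the same $a_j$ and bounded $c_j\in\R^p$ for all $\|\bar h\|\le3$.

Put $V^j=a_j(e,0)^\top$. The quantity $(e,0)\cdot\phi(\xi,\nu,V^j)$ equals $\psi'(a_j\cdot(\xi-\bar\xi))$, except that $\psi$ is computed from the $\R^d$-marginal of $\nu$ in place of $\mu$. On bounded sets this is a Lipschitz function of that marginal, and $\phi$ is Lipschitz in $V$ (Lemma~\ref{lem:lip}). Hence
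\[
H(V)=\sum_jc_j(e,0)^\top\,\mathbf 1_{N_j}(V)/\Pi(N_j)
\]
satisfies \eqref{eq:repr} when the neighborhoods $N_j$ of $V^j$ and the number $\epsilon_1$ are small enough. Decrease $\epsilon_1$ further so that $3\epsilon_1\le r_0$ and $F$ varies by at most $\epsilon$ over distances $3\epsilon_1$.

\paragraph{Choice of the penalties.}
Set $\lambda=\epsilon^2/(3N^2)$. For $\theta$ with $\Q(\theta)\le1$, write $\xi^{(L)}(x)=(u(x),h(x))$, so that $h=f_\theta$. By Lemmas~\ref{lem:deriv} and~\ref{lem:lip}, these maps are bounded and Lipschitz on $\supp\mu$, with constants depending only on $\lambda,R,D$. The empirical law of the $Z_i$ converges weakly almost surely, so empirical means converge uniformly over any bounded equicontinuous family. Each use of ``large $n$'' below is therefore uniform in $\theta$, $L$ and the initialization.

The function $x\mapsto\varpi(\xi^{(L)}(x),x)$ is nonnegative and has empirical mean at most $1/\beta$. For large $n$ its $\mu$-mean is at most $2/\beta$. Its Lipschitz constant does not depend on $\beta$. By compactness, balls of a given radius centered in $\supp\mu$ have $\mu$-mass bounded below. We can thus fix $\beta$ so large that this function is at most $\epsilon_1^2$ on $\supp\mu$. There we have
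\begin{equation}\label{eq:sup}
\|u(x)-x\|\le\epsilon_1,\qquad\|h(x)\|^2\le17,\qquad\|\xi^{(L)}(x)\|\le5 .
\end{equation}
Let $\bar\xi=(\bar u,\bar h)$ be the mean of $\nu_L$. From $\Lh(\theta)\le1$ we get $\|\bar h\|\le1+\sqrt2$. For large $n$ we have $W_1(\mu_n,\mu)\le\epsilon_1$, so \eqref{eq:repr} applies to $\nu=\nu_L$. Take $L_0$ and $\gamma_0$ from Proposition~\ref{prop:cons}, and suppose $\gamma(\theta)\le\gamma_0$.

\paragraph{Testing the output gradient.}
Write $h_i=h(x_i)$, $\tilde v(x)=v(\xi^{(L)}(x)-\bar\xi)$ and $w_i=\int H(V)\phi(\Xi_L,V)_i\,\Pi(dV)$. The last $p$ coordinates of $p_{L,i}$ are $h_i-y_i+\kappa_ih_i$, where $\kappa_i=6\beta(\|h_i\|^2-16)_+^2$. By Cauchy--Schwarz,
\[
\frac1n\sum_i(h_i-y_i+\kappa_ih_i)\cdot w_i=\int\langle W^\top H(V),G_L(V)\rangle\,\Pi(dV)\le N\sqrt{\cE_L}\le\epsilon .
\]
If $\kappa_i>0$, then $\|h_i\|>4$ and $\|h_i-\bar h\|>1$, so the cutoff $\chi$ equals one at this token. Consequently $\|w_i-h_i\|\le\|\bar h\|+1+\epsilon<4$, and $h_i\cdot w_i\ge0$. We may therefore drop the terms containing $\kappa_i$. Replacing $w_i$ by $\tilde v(x_i)$ costs at most $\sqrt2\,\epsilon$. Passing to population means, we obtain for large $n$
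\begin{equation}\label{eq:corr}
\int(h-f_\star)\cdot\tilde v\,d\mu\le3\epsilon .
\end{equation}

\paragraph{Identifying the predictor.}
By \eqref{eq:sup}, $u(x)-\bar u$ is within $3\epsilon_1$ of $x-m$. So $F(u(x)-\bar u)$ is within $\epsilon$ of $F(x-m)$, and the cutoff equals one outside a set of $\mu$-mass $\epsilon^2$. In the asymmetric case this gives $\|\tilde v-(h-f_\mu)\|_\mu\le C\epsilon$. Then \eqref{eq:corr} yields $\|h-f_\mu\|_\mu^2\le C\epsilon$.

In the symmetric case, Lemma~\ref{lem:lip} shows that $h$ is uniformly within $O(W_1(\mu_n,\mu))$ of the infinite-context predictor, which is odd in $x-m$. Hence $\bar h\to0$, and the same bound on $\tilde v-(h-f_\mu)$ holds for large $n$. Since $f_\star-f_\mu$ is even in $x-m$, its inner product with $h-f_\mu$ tends to zero. Again \eqref{eq:corr} yields $\|h-f_\mu\|_\mu^2\le C\epsilon$. This proves \eqref{eq:landscape}.

\paragraph{The iterates.}
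We have $\Q(\bar\theta)\le1/2$. By Lemma~\ref{lem:deriv}, the Hessian of $\Q$ on $\cB(2A)$ is at most $L/\eta$ for some $\eta$ independent of $n$ and $L$. Lemma~\ref{lem:descent} gives $\Q(\theta_t)\le1$ and $\sum_t\gamma(\theta_t)^2\le2/\eta$. Thus at most $2/(\eta\gamma_0^2)$ iterates have $\gamma(\theta_t)>\gamma_0$.
\end{proof}

\section{Proof of the finite-sample bound}\label{app:rate}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Constants depend only on $c_0$ and the law of the process, and $n$ is large. ``Polynomial'' means at most $n^{O(1)}$, independently of $L$. Put $\kappa=1/\log^2n$ and $\sigma=\omega/\kappa$.

\paragraph{Coupling.}
Split the indices into residue classes modulo $\tau=\lceil C_1\log n\rceil$. By (M) and Markov's inequality, we can construct pairs $Z'_i$ that are independent copies of $Z_1$ within each class and satisfy
\begin{equation}\label{eq:couple}
\max_i\|Z_i-Z'_i\|\le n^{-C_2}
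\end{equation}
with probability at least $1-n^{-2}$. The exponent $C_2\ge1$ can be made as large as we wish by increasing $C_1$, and is fixed at the end. Some coordinate of $x$, say the first, is nonconstant. Its values in one independent class hit two fixed separated intervals of positive mass, except with probability $n^{-2}$. So the range of the $x_{i,1}$ is at least a constant $c_1>0$.

\paragraph{Synthesis of plane waves.}
Let $\psi$ be the empirical cumulant generating function of the numbers $x_{i,1}-\bar x_1$. Then $\psi''\ge0$, and $\int\psi''$ equals their range. For $u>0$, convexity gives
\[
\psi'(u)\ge\psi(u)/u\ge\max_i(x_{i,1}-\bar x_1)-(\log n)/u ,
\]
and similarly at $-u$. Thus $\psi''$ has mass at most $2(\log n)/u$ outside $[-u,u]$. Taking $u=1/\kappa$ and using $\cos1\ge1/2$, we see that $c_\psi=\int\psi''(u)e^{-i\kappa u}du$ has real part at least $c_1/2-3/\log n\ge c_1/4$. For $|z|\le b/2$, the same tail bound gives
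\[
\int_{-b}^b\psi''(z+u)e^{-i\kappa u}du=c_\psi e^{i\kappa z}+O\big((\log n)/b\big).
\]
After integration by parts, the left side is the integral of $\psi'(z+u)$ against a complex measure on $[-b,b]$ that does not depend on $z$ and has total variation at most $4b$.

Take $z=w\cdot(x-\bar x)/\kappa$ with $w\in[-\omega,\omega]^d$ and $\|x\|\le1$. Then $\psi'(z+u)$ is the first coordinate of $\phi_n(x,V)$ for $V=(w/\kappa,0,u)e_1^\top\in\supp\Pi$. Multiply by $e^{iw\cdot\bar x}/c_\psi$, integrate against $\varsigma$, and take real parts. For a sufficiently large polynomial $b\ge4\sqrt d\,\sigma$, we obtain a matrix-valued measure $\mathsf H$ on $\supp\Pi$, of polynomial total variation, such that
\[
\sup_{\|x\|\le1}\Big\|g_\circ(x)-\int\mathsf H(dV)\,\phi_n(x,V)\Big\|\le\frac1{2n}.
\]

The Hessian of $\Lambda_{\nu_0}$ is a covariance of vectors of norm at most $2$, so $\phi_n(x,\cdot)$ is $O(1)$-Lipschitz. Partition $\supp\Pi$ into a polynomial number $J$ of congruent boxes, so small that moving the mass of $\mathsf H$ within boxes changes the integral by at most $1/(2n)$. If $L$ exceeds a suitable polynomial, Chernoff's bound shows that every box contains at least $L/(2J)$ of the $\bar V_\ell$, with probability at least $1-n^{-2}$. Spread the mass of each box evenly over its layers. This gives $g\in\cF_{K'}$ within $1/n$ of $g_\circ$ on the unit ball, for a deterministic polynomial $K'\ge1$.

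\paragraph{Optimization.}
Apply Proposition~\ref{prop:lazy} with $r=B=1$, $K=\sqrt n\,K'$, $\alpha=3n\Gamma K^2$ and the largest admissible $\eta$. All these quantities and $1/\eta$ are polynomial, $\zeta=1/n$, and $\eta\lambda=1/(4\Gamma^2K^2)\ge n^{-C}$. For every $t$, the predictor $f_{\theta_t}$ is within $1/n$ of some $g_t\in\cF_K$ on the unit ball. Clipping does not increase the loss, so
\begin{equation}\label{eq:erm}
\Lh(\bar g_t)\le\Lh(g_\circ)+C/n+e^{-t/n^C}.
\end{equation}

\paragraph{Entropy.}
Put $\varrho=1/(2d\sigma)$. For complex $x$ with $\|\operatorname{Im}x\|\le\varrho$, every logit in $\phi_n(x,\bar V_\ell)$ has imaginary part at most $1$ in absolute value. The real part of the softmax denominator is then at least half the sum of the moduli of its terms. Thus $\phi_n(\cdot,\bar V_\ell)$ is holomorphic and bounded by $4$ on this tube. Consequently $\cF_K$ is contained in the deterministic class $\mathcal A$ of $\R^p$-valued functions with a holomorphic extension to the tube bounded by $4K$.

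By (D), $\supp\mu$ is covered by $O(\sigma^{d_*})$ balls of radius $\varrho/(2\sqrt d)$. On each ball, Cauchy's estimates bound the Taylor term with multi-index $\mathbf k$ by $4K2^{-|\mathbf k|}$. Accuracy $1/n$ therefore needs $O(\log^dn)$ coefficients, each specified by $O(\log n)$ bits. So $\mathcal A$ has a $1/n$-net in the uniform norm on $\supp\mu$ whose cardinality has logarithm at most
\[
\mathsf N=C\sigma^{d_*}(\log n)^{d+1}.
\]

\paragraph{Generalization.}
For $f$ bounded by $2$ on $\supp\mu$, let $\Delta_f(x,y)=\|f(x)-y\|^2-\|f_\star(x)-y\|^2$. Then $\E\Delta_f=\|f-f_\star\|_\mu^2$, $|\Delta_f|\le9$ and $\E\Delta_f^2\le25\,\E\Delta_f$. Apply Bernstein's inequality in each residue class to $g_\circ$ and to the clipped members of the net. Take a union bound and average over the classes, weighting by their sizes. With probability at least $1-n^{-2}$, for all $g\in\mathcal A$,
\[
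\|\bar g-f_\star\|_\mu^2\le\frac2n\sum_i\Delta_{\bar g}(Z'_i)+\frac{C\tau\mathsf N}n,\qquad
\frac1n\sum_i\Delta_{g_\circ}(Z'_i)\le2\|g_\circ-f_\star\|_\mu^2+\frac{C\tau\mathsf N}n .
\]
The difference $\Delta_{\bar g}-\Delta_{g_\circ}$ does not involve $f_\star$. By Cauchy's estimate and the bound on $\varsigma$, it has a polynomial Lipschitz constant, which does not depend on $C_2$. Choose $C_2$ in \eqref{eq:couple} so that its averages over the $Z_i$ and the $Z'_i$ differ by at most $1/n$. For $g=g_t$, the average over the $Z_i$ is $2(\Lh(\bar g_t)-\Lh(g_\circ))$, which is bounded by \eqref{eq:erm}. Since $\tau\mathsf N\le C\omega^{d_*}(\log n)^{3d+2}$, we obtain \eqref{eq:rate} for all $t$. The total failure probability is $O(n^{-2})$, which is at most $1/n$.

\paragraph{The two special cases.}
If $f_\star$ is H\"older of order $s$, take a compactly supported extension. Convolve it at scale $1/\omega$ with a real kernel whose Fourier transform is smooth, equals one near $0$, and is supported in $[-1,1]^d$. The result $g_\circ$ has uniform error $O(\omega^{-s})$ and Fourier total variation $O(\omega^d)$. Take $\omega=n^{1/(2s+d_*)}$. If $f_\star$ is a polynomial, replace each variable $x_j$ by $n\sin(x_j/n)$ and take $\omega=1$. The uniform error on the unit ball is then $O(n^{-2})$. In both cases a sufficiently large $c_0$ makes $g_\circ$ admissible.
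\end{proof}

\section{Supporting lemmas}\label{app:lemmas}

\subsection{Cumulant generating functions}
\begin{lemma}[Linear growth]\label{lem:growth}
If $\int e^{c\|\xi-\bar\xi\|^2}d\nu\le C_0$, then $\|\nabla\Lambda_\nu(a)\|\le C(1+\|a\|)$, where $C$ depends only on $c$ and $C_0$.
\end{lemma}
\begin{proof}
The inequalities of Jensen and Young give $0\le\Lambda_\nu(a)\le\|a\|^2/(4c)+\log C_0$. For a unit vector $e$ and $u=1+\|a\|$, convexity gives $e\cdot\nabla\Lambda_\nu(a)\le\Lambda_\nu(a+ue)/u$.
\end{proof}

\begin{lemma}[Annihilators of the features]\label{lem:mellin}
Let $X$ be a centered, nonconstant, sub-Gaussian real variable with cumulant generating function $\psi$. Let $\varsigma$ be a finite signed measure on $\R^k$ with $\int\|z\|^2d|\varsigma|<\infty$. Suppose that $\int\psi'(a\cdot z)\,\varsigma(dz)=0$ for all $a\in\R^k$. Then $\int z\,d\varsigma=0$. If $X$ is not Gaussian, $\varsigma$ is even. If $X$ is not symmetric, $\varsigma$ is supported at $0$.
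\end{lemma}
\begin{proof}
By Lemma~\ref{lem:growth} and $\psi'(0)=0$, we have $|\psi'(u)|\le C|u|$. Replace $a$ by $ta$, divide by $t$ and let $t\to0$. Since $\psi''(0)>0$, this proves the first claim.

The hypothesis therefore also holds for $\psi'(u)-\psi''(0)u$. Replacing $a$ by $-a$ shows that it holds for the even part $\psi_+$ and the odd part $\psi_-$ of this function. Both are $O(u^2)$ at $0$ and $O(|u|)$ at infinity. Their Mellin transforms $\widetilde\psi_\pm(w)=\int_0^\infty\psi_\pm(t)t^{-w-1}dt$ are thus holomorphic for $1<\operatorname{Re}w<2$. Fix $a$ and put $T=a\cdot z$, $\iota_+=1$ and $\iota_-=\operatorname{sign}T$. Fubini's theorem gives, on this strip,
\[
0=\int_0^\infty t^{-w-1}\int\psi_\pm(tT)\,d\varsigma\,dt=\widetilde\psi_\pm(w)\int_{T\ne0}\iota_\pm|T|^w\,d\varsigma .
\]
If $\psi_\pm\not\equiv0$, then $\widetilde\psi_\pm$ has isolated zeros, so the last integral vanishes on the whole strip. On the line $\operatorname{Re}w=3/2$, it is the Fourier transform of the image of $\iota_\pm|T|^{3/2}\varsigma$ under $\log|T|$. Hence the image of $\iota_\pm\varsigma$ under $|T|$ vanishes on $(0,\infty)$. It follows that $\int\sin(a\cdot z)\,d\varsigma=0$ for all $a$ if $\psi_-\not\equiv0$, and that $\int(1-\cos(a\cdot z))\,d\varsigma=0$ for all $a$ if $\psi_+\not\equiv0$.

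If $\psi_-\equiv0$, then $\psi(u)+\psi(-u)$ is quadratic, so $X-X'$ is Gaussian for an independent copy $X'$. Cram\'er's theorem \cite{cramer} states that independent summands of a Gaussian variable are Gaussian, so $X$ is Gaussian. For non-Gaussian $X$, the Fourier transform of $\varsigma$ is therefore real, and $\varsigma$ is even. If $\psi_+\equiv0$, then $\psi$ is even and $X$ is symmetric. For asymmetric $X$ both identities hold, so the Fourier transform of $\varsigma$ is constant.
\end{proof}

\subsection{Propagation through the layers}
\begin{lemma}[Derivatives]\label{lem:deriv}
Let $r\ge1$, $\|x_i\|,\|x\|\le r$, $\|\bar V_\ell\|\le R$ and $L\ge a^2$. On $\cB(a)$ we have $\sum_\ell\|U_\ell\|\le a$ and $\|V_\ell\|\le R+1$, and all tokens have norm at most $re^{2a}$. For arrays and matrices obeying these bounds, $\phi(\Xi,V)$ and its first two derivatives are bounded by
\[
M=M(r,R,a)=\big(2re^{2a}(1+R)\big)^{C},
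\]
where $C$ is absolute and arrays carry $\|\cdot\|_\infty$. On $\cB(a)$, the first two derivatives of $\theta\mapsto\xi^{(L)}(x)$ are bounded by $16M^2e^{4Ma}\sqrt L$ and $16M^2e^{4Ma}L$.
\end{lemma}
\begin{proof}
The bounds on the weights follow from Cauchy--Schwarz, and also $\|U_\ell\|\le1$. Each layer multiplies the largest token norm by at most $1+2\|U_\ell\|$. The softmax has first and second derivatives bounded by absolute constants as a map from $\ell^\infty$ to $\ell^1$, whatever its dimension. The chain rule therefore gives $M$. This remains true when the array has an extra row for the test point, used only as a query.

Differentiate \eqref{eq:net} in a direction $\dot\theta$, and put $v=\sum_\ell(\|\dot U_\ell\|+\|\dot V_\ell\|)\le\sqrt{2L}\|\dot\theta\|$. With $v_\ell=\|\dot\Xi_{\ell-1}\|_\infty+\|\dot V_\ell\|$,
\begin{align*}
\|\dot\Xi_\ell\|_\infty&\le(1+M\|U_\ell\|)\|\dot\Xi_{\ell-1}\|_\infty+M(\|\dot U_\ell\|+\|\dot V_\ell\|),\\
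\|\ddot\Xi_\ell\|_\infty&\le(1+M\|U_\ell\|)\|\ddot\Xi_{\ell-1}\|_\infty+2M\|\dot U_\ell\|v_\ell+M\|U_\ell\|v_\ell^2 .
\end{align*}
The first recursion gives $\|\dot\Xi_\ell\|_\infty\le Me^{Ma}v$ and $v_\ell\le2Me^{Ma}v$. The second then gives $\|\ddot\Xi_L\|_\infty\le8M^2e^{4Ma}v^2$.
\end{proof}

\begin{lemma}[Dependence on the input and the context]\label{lem:lip}
The map $\phi(\xi,\nu,V)$ is Lipschitz when $\xi$, $V$ and $\supp\nu$ range over bounded sets, with $W_1$ as the distance between laws. Let $\Phi_\theta(x;\mu')$ be the final token computed with context law $\mu'$. For $\theta\in\cB(a)$, $L\ge a^2$, $\|\bar V_\ell\|\le R$, and points and laws in the unit ball,
\[
\|\Phi_\theta(x;\mu')-\Phi_\theta(\tilde x;\tilde\mu')\|\le C(a,R,D)\big(\|x-\tilde x\|+W_1(\mu',\tilde\mu')\big).
\]
\end{lemma}
\begin{proof}
The mean $\bar\xi$ and both integrals in \eqref{eq:phi} are Lipschitz on bounded sets, and the denominator is at least one by Jensen's inequality. This proves the first claim. Let $C'$ be its constant for tokens of norm at most $e^{2a}$ and $\|V\|\le R+1$. Let $d_\ell$ be the distance between the two query tokens after layer $\ell$, plus the $W_1$ distance between the two token laws. Pushing an optimal coupling through the layer gives $d_\ell\le(1+3C'\|U_\ell\|)d_{\ell-1}$. Hence $d_L\le e^{3C'a}d_0$.
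\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let $\Q(\bar\theta)\le B$ and $A=\sqrt{2B/\lambda}$. If the Hessian of $\Q$ is at most $L/\eta$ on $\cB(2A)$, then the iterates \eqref{eq:gd} stay in $\cB(A)$ and satisfy $\Q(\theta_{t+1})\le\Q(\theta_t)-\eta\gamma(\theta_t)^2/2$.
\end{lemma}
\begin{proof}
Suppose $\Q(\theta_t)\le B$, and follow the segment from $\theta_t$ to $\theta_{t+1}$. While it remains in $\cB(2A)$, Taylor's inequality gives $\Q\le\Q(\theta_t)\le B$, which places it in $\cB(A)$. By continuity the whole segment lies in $\cB(A)$. Taylor's inequality at its endpoint gives the stated decrease, and induction completes the proof.
\end{proof}

\end{document}
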